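# Memory versus Speed for Time-Invariant Linear Update Rules: Fixed-Point Iterations and ADMM under Markov Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network seeks the fixed point of a Euclidean contraction with modulus $1-1/\kappa$. At each step one node, selected by a Markov chain, updates $m$ stored vectors by a time-invariant linear rule shared by all nodes. For fixed $m$ and every fixed irreducible chain that is not i.i.d., we show that the best worst-case time constant of mean-square convergence has order $\kappa^{1+1/(2m)}$. With no limit on $m$ it has order $\kappa\log\kappa$, whereas i.i.d. sampling attains order $\kappa$ with one vector. These orders are attained by a mixture of moving averages, which also tolerates bounded delays that depend on the active node. The upper bounds apply to strongly convex, smooth consensus problems solved by ADMM. Both bounds apply to ADMM with general linear constraints and the standard penalty.

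## I. Introduction

We study the problem of finding
$$x^*=T(x^*),\qquad x^*\in\mathcal H=\mathcal H_1\times\dots\times\mathcal H_N, \tag{1}$$
where $N\ge2$, the $\mathcal H_j$ are Euclidean spaces, and $T$ has Lipschitz constant $q=1-1/\kappa$ in the Euclidean norm. Node $j$ owns the block $x_j$ and can evaluate the block $T_j(x)$. Many splitting methods have this form. For ADMM, $\kappa$ is about the square root of the condition number.

Shah and Avrachenkov [1] proposed running ADMM with one active node per step, selected by a Markov chain. Their aim was to transfer the linear rate of the synchronous contraction to the asynchronous method. Their argument weights each node's error by the unconditional probability that the node is active. This step requires the active node to be independent of the current iterate, which a Markov chain does not in general provide. We ask how much of the synchronous rate survives under Markov sampling, and what a node must do to retain it.

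**Contributions:** We consider all rules in which the active node updates $m$ stored vectors, called registers, by a common time-invariant linear recursion. Relaxation is such a rule, and so are momentum and extrapolation from a node's own past values. Let $\mathcal T_m$ be the best time constant, that is, the reciprocal of the exponential rate, that such a rule can guarantee over all $T$. For a fixed irreducible chain that is not i.i.d., as $\kappa\to\infty$,
$$\mathcal T_m=\Theta\big(\kappa^{1+\frac1{2m}}\big)\ \text{ for each fixed } m,\qquad \inf_m\mathcal T_m=\Theta(\kappa\log\kappa). \tag{2}$$
For i.i.d. sampling, $\mathcal T_m=\Theta(\kappa)$ for every $m$. Thus any dependence in the chain costs a factor of order $\sqrt\kappa$ with one register and $\kappa^{1/4}$ with two. Further memory reduces the loss to a logarithm, and no further.

The upper bound is explicit and holds for nonlinear $T$. Let $h$ be the largest mean hitting time of the chain. With $O(\log\kappa)$ registers, the time constant is $O(h\log^2h\cdot\kappa\log\kappa)$. This is within logarithmic factors of a lower bound $h\kappa/4$ that holds even for synchronized, time-varying linear rules. The analysis also covers arbitrary reshuffling and bounded delays.

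The lower bounds in (2) concern the stated class of rules. They do not cover methods that count rounds or discard updates according to the path of the chain.

Informally, dependent sampling can amplify a mode of small frequency $\omega$ by $1+c|\omega|$. A single moving average damps it only by an amount proportional to $\omega^2$. The nodes must therefore imitate the function $|\omega|$ with $m$ poles, and (2) is the cost of doing so.

**Related Literature:** For independent activations, block-coordinate ADMM and fixed-point iterations are analyzed in [2], [3], which gives the time constant $O(\kappa)$. Delays are added in [4]–[6], with the block drawn independently of the delayed data. The classical theory for arbitrary orders uses contraction in a maximum norm [7], [8].

In the Euclidean norm, Chow, Wu and Yin [9] treat cyclic and reshuffled orders. Their theorem, which needs only a nonexpansive $T$ with $I-T$ quasi-strongly monotone, gives $O(N^2\kappa^3)$ steps for (1). For these orders we obtain $O(N\log N\cdot\kappa^{3/2})$ with one register and $O(N\log N\cdot\kappa\log\kappa)$ with logarithmically many. Inertial updates with bounded delays appear in [10]. The cyclic method of [11] uses operator values at sweep boundaries and lies outside our class. Markov sampling for minimization is studied in [12]–[14], and [12] lists primal-dual and fixed-point versions as future work. We know of no earlier tradeoff of the form (2).

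The upper bound uses a multiplier of Zames–Falb type [15] with exponential weights [16], the Poisson equation [17], and Rademacher–Menshov chaining. Geometrically spaced scales go back to Newman's rational approximation of $|x|$ [18]. Heavy-tailed averaging regularizes linear operators in [19], and several momentum scales are combined in [20]. Lower bounds over stationary linear rules follow the viewpoint of [21].

Section II gives the model and the algorithm. Section III proves the upper bound, Section IV proves the lower bounds, and Section V discusses examples.

## II. Background

Throughout, $\kappa\ge4$ and $\delta=1/\kappa$. The letters $c,C$ denote positive constants that may change from line to line. In Sections II and III they are absolute.

### A. Distributed model

The node active at step $k\ge0$ is $\xi_k$.

**Assumption 1:** $(\xi_k)$ is an irreducible Markov chain on $\{1,\dots,N\}$, with transition matrix $P$ and stationary law $\pi$.

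The chain may be periodic or nonreversible. It is *i.i.d.* if every row of $P$ equals $\pi$. Put
$$h_{ij}=\mathbb E_i\min\{k\ge1:\xi_k=j\},\qquad h=\max_{i,j}h_{ij}.$$
Then $h\ge h_{jj}=1/\pi_j$ for every $j$, so $h\ge N$.

The active node reads a vector $\tilde x(k)$ whose $i$th block is $x_i(k')$ for some $k'\in[k-\tau,k]$, where $x(k')=0$ for $k'<0$. The choice of $k'$ may depend on $i$, on the past and on $\xi_k$. It may not anticipate the chain: $(\xi_k)$ remains Markov for the filtration $(\mathcal F_k)$ generated by the states and delays up to step $k$. When $\tau=0$ we have $\tilde x(k)=x(k)$.

Fix an integer $n$. *Epoch* $t$ consists of the steps $tn,\dots,(t+1)n-1$. We use square brackets for epoch indices and put $\mathcal G_t=\mathcal F_{tn}$. The *load* of $j$ on a set of steps is the number of visits to $j$ divided by $n\pi_j$. Let $\ell_j[t]$ be its load on epoch $t$.

**Lemma 1.** *Let $n\ge h\log_2(2N)$.*

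*(a) There are $\mathcal G_t$-measurable $\chi_j[t]\in[0,1]$ such that*
$$\ell_j[t]-1=\eta_j[t]+\chi_j[t+1]-\chi_j[t],\qquad \mathbb E[\eta_j[t]\mid\mathcal G_t]=0. \tag{3}$$

*(b) Epoch $t$ can be cut into $J[t]$ consecutive pieces, on each of which all loads are at most $131$, with $\mathbb E[16^{J[t]}\mid\mathcal G_t]\le C$.*

*Proof.* Let $\bar h_j(i)=h_{ij}$ for $i\ne j$, and $\bar h_j(j)=0$. Conditioning on the first step gives
$$(P\bar h_j-\bar h_j)(i)=\mathbf 1\{i=j\}/\pi_j-1.$$
Summing along an epoch proves (a) with $\chi_j[t]=\bar h_j(\xi_{tn})/n$.

Let $Z$ be the number of visits to $j$ in $\lfloor h\rfloor$ steps, divided by $\pi_j$. The same identity gives $\mathbb EZ\le2h$ from any initial state, so $\mathbb P(Z\ge4h)\le1/2$. Each visit adds at most $h$ to $Z$. The strong Markov property therefore gives $\mathbb P(Z\ge5hr)\le2^{-r}$ for integers $r\ge0$, and hence $\mathbb E\,2^{Z/(10h)}\le8$.

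Any $n$ consecutive steps are covered by at most $3n/h$ such stretches. By the Markov property and Markov's inequality, the load of $j$ on these steps reaches $130$ with probability at most $2^{(9-13)n/h}\le(2N)^{-4}$. The probability that some load does so is at most $1/128$.

End a piece as soon as some load on it reaches $130$, or when the epoch ends. One step adds at most $1$ to a load. The strong Markov property gives $\mathbb P(J[t]>r\mid\mathcal G_t)\le128^{-r}$, which proves (b). ∎

### B. ADMM algorithm

Let $\mathcal C\subset\mathcal H$ be a linear subspace with orthogonal projection $\Pi$, and let each $f_j$ be $\nu$-strongly convex and $L$-smooth. Consider
$$\text{minimize }\ \sum_jf_j(v_j)\quad\text{subject to }v\in\mathcal C. \tag{4}$$
In its Douglas–Rachford form, ADMM with the standard penalty $\sqrt{\nu L}$ is a relaxed iteration of the map
$$T_j(x)=\mathsf R_j\big(2(\Pi x)_j-x_j\big),\qquad \mathsf R_j=2\operatorname{prox}_{f_j/\sqrt{\nu L}}-I. \tag{5}$$
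Each $\mathsf R_j$ has Lipschitz constant $(\sqrt Q-1)/(\sqrt Q+1)$, where $Q=L/\nu$ [22], and $2\Pi-I$ is an isometry. So (5) is an instance of (1) with $\kappa=(\sqrt Q+1)/2$. The solution of (4) is $\Pi x^*$.

For the consensus constraint $v_1=\dots=v_N$, the block $(\Pi x)_j$ is the mean of the $x_i$. The active node can update this mean and pass it to its successor, so no server is needed.

### C. Asynchronous update rules

A *rule with $m$ registers* is a triple $\mathbf A\in\mathbb R^{m\times m}$, $\mathbf b,\mathbf c\in\mathbb R^m$. Node $j$ stores $\mathbf p_j=(p_{1,j},\dots,p_{m,j})\in\mathcal H_j^m$, initially zero, and publishes $x_j=\mathbf c^{\top}\mathbf p_j$. When it is active, it performs
$$\mathbf p_j\leftarrow\mathbf p_j+\pi_j^{-1}\big(\mathbf A\mathbf p_j+\mathbf b\,T_j(\tilde x)\big). \tag{6}$$
The factor $\pi_j^{-1}$ is the usual correction for unequal activation frequencies. The triple may be tuned to $P$ and $\kappa$ in any way.

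A rule has *rate* $\lambda>0$ on a class of maps if there is a finite $C'$ such that
$$\mathbb E\|x(k)-x^*\|^2\le C'e^{-2\lambda k}\|x^*\|^2 \tag{7}$$
for all $k$, all initial states $\xi_0$ and all maps in the class. We define $\mathcal T_m$ as the infimum of $1/\lambda$ over rules with $m$ registers, for $\tau=0$ and the class of all maps in (1).

Our rule has one parameter $\gamma>0$. Put
$$\theta=\kappa^{-1/(2m)},\qquad a_l=\gamma\theta^{2l-1},\qquad w_l=\frac{a_l}{a_1+\dots+a_m}. \tag{8}$$

> **Algorithm 1: Asynchronous iteration with $m$ moving averages**
>
> **Input:** $T$, $\pi$, $\kappa$, $m$, $n$, $\gamma$.
>
> **Initial conditions:** $p_{l,j}=0$ and $x_j=0$ for all $l,j$.
>
> **For** $k=0,1,2,\dots$
> 1. Let $j=\xi_k$. Node $j$ evaluates $Y=T_j(\tilde x(k))$.
> 2. For $l=1,\dots,m$, it sets $p_{l,j}\leftarrow p_{l,j}+\dfrac{a_l}{n\pi_j}(Y-p_{l,j})$.
> 3. It publishes $x_j(k+1)=\sum_lw_lp_{l,j}$. The other nodes keep their values.
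>
> **Output:** $x(k)$, or $\Pi x(k)$ for problem (4).

Each step uses one evaluation of $T_j$, whatever the value of $m$.

## III. Convergence Analysis

**Assumption 2:** $1\le m\le\frac12\log_2\kappa$, $\ n\ge\max\{\tau,h\log_2(2N)\}$, and
$$\gamma=c_0/\Lambda,\qquad\Lambda=1+\log_2n+\sqrt{\min\{\tau,N\}},$$
where $c_0$ is a sufficiently small absolute constant.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T$ in (1),*
$$\mathbb E\|x(k)-x^*\|^2\le C\varepsilon^{-3}e^{-\varepsilon k/n}\|x^*\|^2,\qquad\varepsilon=\frac{\gamma}{4m}\,\kappa^{-1-\frac1{2m}}. \tag{9}$$
*The same bound holds if the nodes are instead activated in consecutive sweeps, each an arbitrary permutation. In that case $\pi_j=1/N$, and $n$ may be any positive multiple of $N$ with $n\ge\tau$.*

We first show that the synchronous version of the algorithm is insensitive to disturbances. We then treat asynchrony as such a disturbance.

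Write $a=a_1$, $b_l=\gamma\theta^{2l}$ and $g=T(0)$. Since $\theta\le1/2$ and $\theta^{2m}=\delta$, for $1\le l\le m$ we have
$$\frac{3a_l}{4a}\le w_l\le\frac{a_l}a,\qquad 2\varepsilon\le b_l\le a_l\le\frac12,\qquad 2\varepsilon\sum_l\frac{w_l}{a_l}\le\frac{2\varepsilon m}{a}=\frac\delta2. \tag{10}$$

Let $\rho=(1-\varepsilon)^{-1/2}$. For a sequence $v$, put $\hat v(z)=\sum_{t\ge0}v[t]z^t$ and $\|v\|_\rho^2=\sum_t\rho^{2t}\|v[t]\|^2$. Let $\oint$ denote the average over the circle $|z|=\rho$, and $\|\cdot\|_\circ$ the corresponding $L^2$ norm. On this circle define
$$s=z^{-1}-1,\quad\sigma=|s|,\quad\bar\sigma=\min\{\sigma,a\},\quad F_l=\frac{a_l}{s+a_l},\quad\Gamma=\min\Big\{\gamma,\frac{a^2}{\bar\sigma}\Big\}.$$
Here $2\operatorname{Re}s=-\varepsilon-\sigma^2$. Consequently, for $2\varepsilon\le b\le1/2$,
$$|s+b|^2=(1-b)\sigma^2+b(b-\varepsilon)\in\big[\tfrac12(\sigma^2+b^2),\ \sigma^2+b^2\big]. \tag{11}$$
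In particular, $|F_l|\le2a_l/(\sigma+a_l)$.

**Lemma 3.** *Let $e_1,\dots,e_m$ be finitely supported sequences in $\mathcal H$. Suppose that $p_l[0]=0$ and*
$$p_l[t+1]=p_l[t]+a_l(u_l[t]+e_l[t]), \tag{12}$$
*where $x=\sum_lw_lp_l$, $y=T(x)$ and $u_l=y-p_l$. Then, for every $l$,*
$$a_l\|u_l\|_\rho\le C\varepsilon^{-1/2}\|g\|+C\sum_iw_i\|\Gamma F_i\hat e_i\|_\circ+a_l\|F_l\hat e_l\|_\circ. \tag{13}$$

*Proof.* Once the disturbances have ended,
$$\|p_l[t+1]-x^*\|\le(1-a_l)\|p_l[t]-x^*\|+a_lq\sum_iw_i\|p_i[t]-x^*\|.$$
By (10), $q\sum_lw_la_l/(a_l-\varepsilon)\le1$. Hence $\sum_l\frac{w_l}{a_l-\varepsilon}\|p_l[t]-x^*\|$ contracts by the factor $1-\varepsilon=\rho^{-2}$ at each step. All transforms below therefore extend to $|z|<\rho^2$ with at most a simple pole at $1$. Parseval's identity on $|z|=\rho$ applies to those sequences whose limit is zero.

Put $v=y-g$ and $F=\sum_lw_lF_l$. Equation (12) gives $\hat p_l=F_l(\hat y+\hat e_l)$, so
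$$\hat x=F\hat v+E,\qquad E=\frac{Fg}{1-z}+\sum_iw_iF_i\hat e_i.$$

*Step 1: damping.* By (11),
$$1-|F_l|^2\ge\frac{\sigma^2}{2(\sigma^2+a_l^2)}-\frac{2\varepsilon}{a_l}.$$
Using $|F|^2\le\sum_lw_l|F_l|^2$, (10) and $1-q^2\ge\delta$, we get
$$1-q^2|F|^2\ge\frac B8,\qquad B:=\delta+\sum_l\frac{w_l\sigma^2}{\sigma^2+a_l^2}\le2. \tag{14}$$

*Step 2: contraction of increments.* Extend $x$ and $v$ by zero to negative times. Then $\|v[t]-v[t-r]\|\le q\|x[t]-x[t-r]\|$ for all $t$ and $r\ge1$. Parseval's identity gives
$$\oint|1-z^r|^2\big(\|\hat v\|^2-q^2\|\hat x\|^2\big)\le0.$$
For $2\varepsilon\le b\le1/2$, the following series converges uniformly on the circle, and (11) evaluates it:
$$\sum_{r\ge1}b(1-b)^{r-1}|1-z^r|^2=1+\frac b{b-\varepsilon}-2\operatorname{Re}\frac b{s+b}=\Big(b+\frac{(2b-\varepsilon)(1-b)}{b-\varepsilon}\Big)\frac{\sigma^2}{|s+b|^2}.$$
Taking a positive combination over $b=b_1,\dots,b_m$ yields
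$$\oint\psi\,\big(\|\hat v\|^2-q^2\|\hat x\|^2\big)\le0,\qquad\psi:=\sum_l\frac{b_l\sigma^2}{|s+b_l|^2}. \tag{15}$$

*Step 3: comparison of the weights.* We show that
$$\psi\le C\min\{\sigma,b_1\},\qquad\psi B\ge\frac{3\bar\sigma^2}{16\gamma}. \tag{16}$$
The first bound follows from $\psi\le2\sum_l\min\{b_l,\sigma^2/b_l\}$, because the $b_l$ decrease geometrically. For the second, there are three cases.

- If $\sigma\ge a$, then $\psi\ge b_1/2=a^2/(2\gamma)$ and $B\ge3/8$.
- If $b_l\le\sigma\le a_l$, then $\psi\ge b_l/2$ and $B\ge3\sigma^2/(8aa_l)$.
- If $a_{l+1}\le\sigma\le b_l$ with $l<m$, or $\sigma\le b_l$ with $l=m$, then $\psi\ge\sigma^2/(2b_l)$ and $B\ge3a_{l+1}/(8a)$. For $l=m$ we use $B\ge\delta=a_{m+1}/a$, with $a_{m+1}$ defined by (8).

Since $b_l/a_l=a_{l+1}/b_l=a/\gamma$, each case gives (16). It follows that
$$\gamma\psi/B\le C(\gamma\psi/\bar\sigma)^2\le C\Gamma^2.$$

*Step 4: conclusion.* By (14) and Young's inequality,
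$$\|\hat v\|^2-q^2\|\hat x\|^2\ge\frac B{16}\|\hat v\|^2-\frac{18}B\|E\|^2.$$
Substituting in (15) and using Step 3 gives $\|\bar\sigma\hat v\|_\circ\le C\|\Gamma E\|_\circ$. Finally,
$$\hat u_l=(1-F_l)\Big(\hat v+\frac g{1-z}\Big)-F_l\hat e_l .$$
We have $a_l|1-F_l|\le2\bar\sigma\le2|1-z|$ and $\|(1-z)^{-1}\|_\circ^2=(\rho^2-1)^{-1}\le1/\varepsilon$. Since $u_l[t]\to0$, Parseval's identity gives (13). ∎

*Proof of Theorem 2.* Let $p_l(k)\in\mathcal H$ collect the $l$th registers of all nodes, and put $y(k)=T(x(k))$. Write $p_l[t]=p_l(tn)$ and $u_l[t]=y(tn)-p_l(tn)$. Summing the updates over an epoch gives
$$p_l[t+1]=p_l[t]+a_l\big(\ell[t]\,u_l[t]+d_l[t]\big), \tag{17}$$
which defines $d_l[t]$. Here $\ell[t]$ multiplies block $j$ by $\ell_j[t]$, and $\eta[t],\chi[t]$ will act in the same way.

Fix a horizon $K$ and put
$$\|v\|_K^2=\sum_{t=0}^K\rho^{2t}\,\mathbb E\|v[t]\|^2,\qquad \mathcal U=\max_la_l\|u_l\|_K<\infty.$$
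For an interval $I=[k_0,k_1]$, define
$$\operatorname{var}_I(v)=\Big(\sum_j\Big(\sum_{k_0\le k<k_1}\|v_j(k+1)-v_j(k)\|\Big)^2\Big)^{1/2}.$$
This quantity is subadditive over adjacent intervals, and its square is superadditive. Let $V_l[t]=\operatorname{var}_{[tn,(t+1)n]}(p_l)$ and $V[t]=\sum_lw_lV_l[t]$, with $V[-1]=0$.

*Claim:* $\|V_l+V\|_K\le C\,\mathcal U$ and $\|d_l\|_K\le C\Lambda\,\mathcal U$.

*Proof.* Let $I=[k_0,k_1]$ span the first $r$ pieces of epoch $t$ from Lemma 1(b). Put $V_l^r=\operatorname{var}_I(p_l)$ and $V^r=\sum_lw_lV_l^r$, so that $\operatorname{var}_I(x)\le V^r$.

Every $[k_0,k]\subset I$ is a union of dyadic intervals $[k_0+i2^e,k_0+(i+1)2^e]$, at most one for each $0\le e\le\log_2n$. Let $D$ range over the dyadic subintervals of $I$ of one length, and let $\Delta_D$ denote the increment over $D$. Then
$$\sum_j\max_D\|\Delta_Dy_j\|^2\le\sum_D\|\Delta_Dy\|^2\le\sum_D\|\Delta_Dx\|^2\le(V^r)^2.$$
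Adding over the lengths gives
$$\Big(\sum_j\max_{k\in I}\|y_j(k)-y_j(k_0)\|^2\Big)^{1/2}\le(1+\log_2n)V^r.$$

The delay at step $k$ changes the evaluation of $T$ by at most $\operatorname{var}_{[k-\tau,k]}(x)$. Choose at most one activation of each node in the first $r$ pieces. For $\tau\ge1$, the corresponding intervals $[k-\tau,k]$ split into at most $\min\{\tau,N\}$ families of nonoverlapping intervals. Since $\tau\le n$, the squared delay errors sum to at most $\min\{\tau,N\}(V^r+V[t-1])^2$.

Let $D_{l,j}$ be the largest value of $\|T_j(\tilde x(k))-p_{l,j}(k)-u_{l,j}[t]\|$ over the activations of $j$ in the first $r$ pieces, or zero if there are none. The preceding estimates give
$$\Big(\sum_jD_{l,j}^2\Big)^{1/2}\le\Lambda\big(V^r+V[t-1]\big)+V_l^r. \tag{18}$$
All loads on piece $r$ are at most $131$, and $a_l\Lambda\le c_0$. Therefore
$$V_l^r\le V_l^{r-1}+131\Big(a_l\|u_l[t]\|+c_0\big(V^r+V[t-1]+V_l^r\big)\Big).$$
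Add to this inequality its average with the weights $w_l$. If $393c_0\le1/2$, we obtain
$$V_l^r+V^r\le2(V_l^{r-1}+V^{r-1})+262\,S_l[t],$$
where
$$S_l[t]=a_l\|u_l[t]\|+\sum_iw_ia_i\|u_i[t]\|+2c_0V[t-1].$$
Thus $V_l[t]+V[t]\le262\cdot2^{J[t]}S_l[t]$. Since $S_l[t]$ is $\mathcal G_t$-measurable, Lemma 1(b) gives $\|V_l+V\|_K\le C(\mathcal U+c_0\|V\|_K)$. For small $c_0$ this proves the first assertion.

By (18) and $\ell_j[t]\le131J[t]$, we also have
$$\|d_l[t]\|\le C\Lambda\,4^{J[t]}\big(S_l[t]+V[t-1]\big).$$
Lemma 1(b) now gives the second assertion. This proves the claim.

We continue with the theorem. By (3), the recursion (17) has the form (12) with
$$e_l[t]=\alpha_l[t]+\beta_l[t]-\beta_l[t-1]+\zeta_l[t],$$
where, with the convention $u_l[-1]=0$,
$$\alpha_l[t]=\eta[t]u_l[t],\qquad\beta_l[t]=\chi[t+1]u_l[t],\qquad\zeta_l[t]=d_l[t]-\chi[t]\big(u_l[t]-u_l[t-1]\big).$$
We have $|\eta_j[t]|\le131J[t]+2$, $\ u_l[0]=g$, and $\|u_l[t+1]-u_l[t]\|\le V[t]+V_l[t]$. Hence
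$$\|\alpha_l\|_K+\|\beta_l\|_K\le C\,\mathcal U/a_l,\qquad\|\zeta_l\|_K\le C\Lambda\,\mathcal U+\|g\|. \tag{19}$$

Set $\alpha_l,\beta_l,\zeta_l$ to zero after time $K$. This leaves the solution of (12) unchanged up to time $K$, and Lemma 3 now applies on every sample path. The $\alpha_l[t]$ are martingale differences, so $\mathbb E\|\hat\alpha_l(z)\|^2=\|\alpha_l\|_K^2$ at every point of the circle. For a bounded deterministic function $G$ on the circle, (19) therefore gives
$$\big(\mathbb E\|G\hat e_i\|_\circ^2\big)^{1/2}\le C\,\mathcal N_i(G)\,\mathcal U+\|g\|\sup|G|,$$
where
$$\mathcal N_i(G)=\frac{\|G\|_\circ+\sup\sigma|G|}{a_i}+\Lambda\sup|G|.$$

For $z=\rho e^{\mathrm i\omega}$ with $|\omega|\le\pi$, we have $\sigma\ge c|\omega|$. Thus $\|F_i\|_\circ\le C\sqrt{a_i}$ and $\mathcal N_i(F_i)\le C(a_i^{-1/2}+\Lambda)$. The terms of (13) are bounded as follows.

- The last term satisfies $a_l\mathcal N_l(F_l)\le C(\sqrt\gamma+\gamma\Lambda)$.
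- Since $\Gamma\le\gamma$ and $w_i\le a_i/a$,
$$\sum_{i\ge2}w_i\mathcal N_i(\Gamma F_i)\le C\big(\gamma\sqrt{a_2}/a+\gamma\Lambda\big)\le C(\sqrt\gamma+\gamma\Lambda).$$
- Since $\Gamma|F_1|\le2\min\{\gamma,a^2/\sigma\}$, we have $\|\Gamma F_1\|_\circ^2\le C\gamma a^2$. Hence $\mathcal N_1(\Gamma F_1)\le C(\sqrt\gamma+\gamma\Lambda)$.

Taking root mean squares in (13) yields
$$\mathcal U\le C\varepsilon^{-1/2}\|g\|+C(\sqrt{c_0}+c_0)\,\mathcal U.$$
For small $c_0$, it follows that $\mathcal U\le C\varepsilon^{-1/2}\|g\|$ for every $K$.

At the start of an epoch, $\|x-x^*\|\le\kappa\|T(x)-x\|=\kappa\|\sum_lw_lu_l\|$. Within epoch $t$, the iterate moves by at most $V[t]$. By (10) and the claim, for $k$ in epoch $t$,
$$\rho^{2t}\,\mathbb E\|x(k)-x^*\|^2\le C\varepsilon^{-3}\|g\|^2.$$
Since $\|g\|\le2\|x^*\|$, this proves (9).

The chain entered only through Lemma 1. For permutation sweeps its conclusions hold with $\ell_j=J=1$ and $\eta=\chi=0$. ∎

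## IV. Lower Bounds

In this section $\tau=0$. Take $\mathcal H_j=\mathbb C$, regarded as $\mathbb R^2$. Let $\mathcal W$ be the class of maps $T(x)=Wx+g$, where $g\in\mathbb C^N$ and $W$ is a unitary matrix multiplied by a scalar of modulus at most $q$.

**Theorem 4.** *Under Assumption 1, suppose that a rule with $m$ registers has rate $\lambda$ on $\mathcal W$. Then:*

*(a) $1/\lambda\ge h\kappa/4$.*

*(b) If the chain is not i.i.d., then $1/\lambda\ge c(P)\,\kappa\log\kappa$.*

*(c) If the chain is not i.i.d., then $1/\lambda\ge c(P,m)\,\kappa^{1+1/(2m)}$.*

*Proof of (a).* Choose $i\ne j$ with $h_{ij}+h_{ji}\ge h$, and start the chain at $i$. Let $g$ be the $i$th unit vector. Let $W$ be $\zeta$ times the permutation matrix exchanging $i$ and $j$, where $|\zeta|=q$. Then $x_i^*=\sum_{r\ge0}\zeta^{2r}$ and $\|x^*\|\le\kappa$.

Let $n_k$ count the round trips $i\to j\to i$ completed by step $k$. The iterate $x_i(k)$ is a polynomial in $\zeta$ of degree at most $2n_k$. Averaging (7) over $\arg\zeta$ and using Jensen's inequality gives
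$$C'\kappa^2e^{-2\lambda k}\ge\mathbb E\,q^{4(n_k+1)}\ge q^{4(\mathbb En_k+1)}.$$
By the renewal theorem, $\mathbb En_k/k\to1/(h_{ij}+h_{ji})$. Since $-\log q\le2\delta$, we get $\lambda\le4\delta/h$. ∎

This argument applies whenever each node publishes a linear combination of its own past evaluations, with coefficients independent of $T$. The coefficients may depend on time and on the whole path of the chain.

*Proof of (b).* Constants now depend on $P$. Put
$$\mu=\lambda/2,\qquad R=\delta/\mu.$$
By (a), $R\ge1$. We may assume that $\kappa$ is large, since (a) covers any bounded range of $\kappa$. We first derive an exact equation for the mean iterates.

Let $P^*$ be the time reversal of $P$. Let $H_{ij}(z)$ be the generating function of the first positive time at which the reversed chain, started at $i$, visits $j$. This is a real rational function, analytic near $1$, with $H_{ij}(1)=1$. Put
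$$\mathsf F(s)=\mathbf c^\top(sI-\mathbf A)^{-1}\mathbf b,\qquad s_j(z)=\pi_j\big(H_{jj}(z)^{-1}-1\big),\qquad\phi_j(z)=\mathsf F(s_j(z)).$$
Since $H_{jj}'(1)=1/\pi_j$, we have $s_j(z)=1-z+O(|1-z|^2)$.

Start the chain in stationarity. Let $Y(k)=T_{\xi_k}(x(k))$ and $y_i(k)=\mathbb E[Y(k)\mid\xi_k=i]$. By (6), $x_j(k)$ is a linear combination of the values of $Y$ at earlier visits to $j$. The $r$th most recent visit has coefficient
$$f_{j,r}=\mathbf c^\top(I+\mathbf A/\pi_j)^{r-1}\mathbf b/\pi_j,$$
and $\sum_rf_{j,r}H_{jj}^r=\phi_j$ for small $z$.

The event that $\xi_k=i$ and that this visit occurred at step $k'$ depends only on $\xi_{k'},\dots,\xi_k$. By the Markov property, the mean of $Y(k')$ given this event is $y_j(k')$. Given $\xi_k=i$, the probability that the visit occurred at $k'$ is the coefficient of $z^{k-k'}$ in $H_{ij}H_{jj}^{r-1}$. Hence, for small $z\ne0$,
$$\sum_kz^k\,\mathbb E[x_j(k)\mid\xi_k=i]=\frac{H_{ij}}{H_{jj}}\,\phi_j\,\hat y_j. \tag{20}$$
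Consequently,
$$(1-z)\hat y=(I-M_W(z))^{-1}g,\qquad M_W(z)_{ij}=W_{ij}\frac{H_{ij}(z)}{H_{jj}(z)}\phi_j(z).$$

By (7), $y_i(k)=x_i^*+O(e^{-\lambda k})$. Since $g$ is arbitrary, the rational matrix $(I-M_W)^{-1}$ has no pole in $|z|<e^\lambda$. We may multiply $W$ by any scalar of modulus at most $1$. Therefore, wherever $M_W$ is analytic in this disc,
$$\text{the spectral radius of }M_W(z)\text{ is less than }1. \tag{21}$$
Taking $W=qI$ shows that $\phi_j$ has no pole in the disc and that $|q\phi_j|<1$ there. Taking $W=0$ and $i=j$ in (20), and using the convergence of the iterates to $g$, shows that $\phi_j(1)=1$.

*Claim:* Let $G=\prod_j(q\phi_j)$. There are constants $c,C,\omega_0>0$ such that
$$\mathsf a(\omega):=1-|G(e^{\mu+\mathrm i\omega})|^2\ge c\,\omega\qquad(C\mu\le\omega\le\omega_0). \tag{22}$$

*Proof.* The reversed hitting times $h^*_{ij}=H'_{ij}(1)$ satisfy
$$h^*_{ij}=1+\sum_{i'}P^*_{ii'}h^*_{i'j}-P^*_{ij}/\pi_j.$$
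If $h^*_{ij}$ were a function of $i$ plus a function of $j$, then $P^*_{ij}/\pi_j$ would not depend on $j$. The chain would then be i.i.d. Hence the functional $O\mapsto\sum_{i,j}O_{ij}h^*_{ij}$ does not vanish on all matrices with zero row and column sums.

These matrices are the operators on $\mathbf 1^\perp$, and they are spanned over $\mathbb C$ by the unitary operators on $\mathbf 1^\perp$. Choose such a unitary $O$ on which the functional is nonzero. After multiplying $O$ by a suitable phase, the value is nonreal and $1$ is not an eigenvalue of $O$. The matrix $U=\mathbf 1\mathbf 1^\top/N+O$ is then unitary. Its eigenvalue $1$ is simple, with left and right eigenvector $\mathbf 1$. Its column sums are $1$, so
$$\beta=\frac1N\sum_{i,j}U_{ij}(h^*_{ij}-h^*_{jj})$$
is nonreal. Replacing $U$ by its complex conjugate if necessary, assume $\operatorname{Im}\beta<0$.

Fix $z=e^{\mu+\mathrm i\omega}$ and put $d=\max_j(1-q|\phi_j(z)|)$. Since $\mathsf a(\omega)\ge d$, we may assume $d\le\omega$. Take $W=qU\operatorname{diag}(e^{-\mathrm i\arg\phi_j(z)})$. Then
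$$M_W(z)_{ij}=U_{ij}\big(1+(h^*_{ij}-h^*_{jj})(z-1)\big)+O(|z-1|^2+d).$$
First-order perturbation of the simple eigenvalue gives an eigenvalue $1+\beta(z-1)+O(|z-1|^2+d)$. Its real part is at least
$$1+|\operatorname{Im}\beta|\,\omega-C(\mu+\omega^2+d).$$
By (21) this is less than $1$. So $d\ge c\,\omega$ on a range of the stated form, which proves the claim.

The function $|G|^2$ is subharmonic and at most $1$ on $|z|\le e^\mu$, and $|G(1)|^2=q^{2N}\ge1-2N\delta$. The Poisson kernel of this disc at the point $1$ is at least $c\mu/\omega^2$ for $\mu\le\omega\le\pi$. Therefore
$$\int_\mu^\pi\frac{\mathsf a(\omega)}{\omega^2}\,d\omega\le CR. \tag{23}$$
Combining (22), (23) and $\mu\le1/\kappa$ gives $R\ge c\log\kappa$. Since $1/\lambda=R\kappa/2$, this proves (b). ∎

*Proof of (c).* Constants now depend on $P$ and $m$, and we again take $\kappa$ large. Regard $\mathsf a$ as a function of $t=2\sin(\omega/2)$. For a large constant $C_0$ and a small constant $t_0$, (22) and (23) give
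$$ct\le\mathsf a(t)\le1\quad(C_0\mu\le t\le2t_0),\qquad\int_{C_0\mu}^{2t_0}\frac{\mathsf a(t)}{t^2}\,dt\le CR. \tag{24}$$

The function $G$ is real rational of bounded degree. Let $z_i$ be its finite poles, listed with multiplicity, and put $t_i=|e^{-\mu}z_i-1|$. On the circle $z=e^{\mu+\mathrm i\omega}$, the product $\mathsf a(t)\prod_i|z-z_i|^2$ is a polynomial of bounded degree in $\cos\omega$, and hence in $t^2$. Call an interval $[t',t'']\subset[C_0\mu,t_0]$ *free* if no $t_i$ lies in $[t'/2,4t'']$.

*Claim:* Every free interval satisfies
$$t''/t'\le CR\min\{R,1/t''\}. \tag{25}$$

*Proof.* For $t\in[t',2t'']$, the distance $|z-z_i|$ is comparable to $t$ if $t_i<t'/2$, and to $t_i$ if $t_i>4t''$. On this range, $\mathsf a(t)$ is therefore comparable to a sum $\sum_rc_rt^{2r}$ over a bounded range of integers $r$, which may be negative.

Put $\Phi(t)=\sum_r|c_r|t^{2r}$. After rescaling $[t,2t]$ to $[1,2]$, equivalence of norms in finite dimension shows that $\Phi(t)$ is comparable to $t^{-1}\int_t^{2t}\mathsf a$. By (24),
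$$ct\le\Phi(t)\le C\min\{Rt,1\}\qquad(t'\le t\le t'').$$
Every exponent in $\Phi$ is at most $0$ or at least $2$. Hence
$$ct\le\Phi(t')+(t/t'')^2\,\Phi(t'')\le CRt'+C\,\frac{t^2}{t''}\min\{R,1/t''\}.$$
Let $t=C_1Rt'$, where $C_1\ge1$ is large enough that the first term on the right is at most $ct/2$. If $t>t''$, then (25) is immediate. Otherwise the second term is at least $ct/2$, which again gives (25). This proves the claim.

Consider a pole with $t_i\in[C_0\mu/2,4t_0]$. By the choice of $C_0$ and $t_0$, it lies close to $1$, and $|z_i-1|$ is comparable to $t_i$. It is a pole of some $\phi_j$, so $s_j(z_i)$ is an eigenvalue of $\mathbf A$. Thus $t_i$ is within a constant factor of the modulus of one of the $m$ eigenvalues of $\mathbf A$.

We can therefore remove $m$ intervals, each with a bounded ratio of endpoints, from $[C_0\mu,t_0]$ so that at most $m+1$ free intervals remain. The product of their ratios $t''/t'$ is at least $c/\mu$. The highest one has $t''\ge c$, so by (25) its ratio is at most $CR$. Each of the others has ratio at most $CR^2$. It follows that
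$$R\kappa=1/\mu\le CR^{2m+1}.$$
Hence $R\ge c\kappa^{1/(2m)}$, which proves (c). ∎

**Corollary 5.** *Let Assumption 1 hold, let $\tau=0$ and let $\kappa\ge4^m$. If the chain is i.i.d., then $h\kappa/4\le\mathcal T_m\le2h\kappa$. Otherwise,*
$$c(P,m)\,\kappa^{1+\frac1{2m}}\le\mathcal T_m\le Ch\log^2h\cdot m\,\kappa^{1+\frac1{2m}},$$
$$c(P)\,\kappa\log\kappa\le\inf_{m'\ge1}\mathcal T_{m'}\le Ch\log^2h\cdot\kappa\log\kappa,$$
*where $C$ is absolute. The same bounds hold when the class of maps is restricted to the ADMM maps (5), with $\mathcal C$ ranging over all subspaces and $\kappa=(\sqrt Q+1)/2$.*

*Proof.* For an i.i.d. chain, use the rule $x_j\leftarrow x_j+(h\pi_j)^{-1}(T_j(x)-x_j)$. By convexity of the squared norm, each step multiplies $\mathbb E\|x-x^*\|^2$ by at most $1-\delta/h$.

For any other chain, apply Theorem 2 with $n=\lceil h\log_2(2N)\rceil$, so that $n\Lambda\le Ch\log^2h$. For the bound on the infimum, use $m'=\lfloor\frac12\log_2\kappa\rfloor$ registers, which gives $\kappa^{1/(2m')}\le4$. The lower bounds are Theorem 4.

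It remains to realize $\mathcal W$ by ADMM. Write $W=q'U$, with $U$ unitary and $0\le q'\le q$. Take $\mathcal H_j=\mathbb C^2$ and $\mathcal C=\{(x',x''):x''=Ux'\}$. Then
$$(2\Pi-I)(x',x'')=(U^*x'',Ux').$$
Let $S(x_j',x_j'')=q'(x_j'',x_j')$, and let $f_j$ be a quadratic with Hessian $\sqrt{\nu L}\,(I-S)(I+S)^{-1}$. Its eigenvalues lie in $[\nu,L]$. Choose its linear term so that $\mathsf R_j(x_j)=Sx_j+(g_j,0)$. The map (5) becomes
$$T(x',x'')=(Wx'+g,\ W^*x'').$$
Under any rule, $x''$ stays zero and $x'$ follows the iteration for the given member of $\mathcal W$. ∎

## V. Examples

Consider first the consensus problem on a path of $N$ nodes. Let the walk move to each neighbor with probability $1/3$ and otherwise stay in place, so that $h=\Theta(N^2)$. For large $Q$, Algorithm 1 applied to (5) has the following time constants, up to a factor $O(N^2\log^2N)$.

| Registers per node | $1$ | $2$ | $3$ | $O(\log Q)$ |
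|---|---|---|---|---|
| Upper bound | $Q^{3/4}$ | $Q^{5/8}$ | $Q^{7/12}$ | $\sqrt Q\log Q$ |

The obstruction is already visible with two nodes that alternate. Here $H_{11}=H_{22}=z^2$ and $H_{12}=H_{21}=z$. Let $U$ have diagonal entries $(1-\mathrm i)/2$ and off-diagonal entries $(1+\mathrm i)/2$. At $z=e^{\mathrm i\omega}$, the matrix $(U_{ij}H_{ij}/H_{jj})$ has an eigenvalue of squared modulus $1+\sin\omega$, although $U$ is unitary.

Three remarks describe the scope of the results.

- For a fixed non-i.i.d. chain, the orders in $Q$ in the table are optimal among rules (6) over general linear constraints, at the penalty $\sqrt{\nu L}$. We do not claim this lower bound for the consensus constraint alone, or for other splittings and penalties.
- Theorem 4 remains valid if the factors $\pi_j^{-1}$ in (6) are replaced by any fixed positive numbers, on which the constant in (c) then depends. This only rescales the functions $s_j$.
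- If each node may use a different triple $(\mathbf A,\mathbf b,\mathbf c)$, parts (a) and (b) hold unchanged. The proof of (c) then involves up to $Nm$ eigenvalues and gives the exponent $1+1/(2Nm)$. We have not determined the exact exponent in that model.

## References

[1] S. M. Shah and K. Avrachenkov, "Linearly convergent asynchronous distributed ADMM via Markov sampling," arXiv:1810.05067, 2018.

[2] F. Iutzeler, P. Bianchi, P. Ciblat and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," *IEEE CDC*, 2013.

[3] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, 2015; Part II, *Math. Program.*, 2019.

[4] Z. Peng, Y. Xu, M. Yan and W. Yin, "ARock: an algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.*, 2016.

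[5] R. Hannah and W. Yin, "On unbounded delays in asynchronous parallel fixed-point algorithms," arXiv:1609.04746.

[6] X. Wu, C. Liu, S. Magnússon and M. Johansson, "Delay-agnostic asynchronous coordinate update algorithm," arXiv:2305.08535.

[7] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[8] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees," arXiv:2109.04522.

[9] Y. T. Chow, T. Wu and W. Yin, "Cyclic coordinate update algorithms for fixed-point problems: analysis and applications," arXiv:1611.02456.

[10] G. Stathopoulos and C. N. Jones, "An inertial parallel and asynchronous fixed-point iteration for convex optimization," arXiv:1706.00088.

[11] C. Song and J. Diakonikolas, "Cyclic coordinate dual averaging with extrapolation," *SIAM J. Optim.*, 2023.

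[12] T. Sun, Y. Sun, Y. Xu and W. Yin, "Markov chain block coordinate descent," arXiv:1811.08990.

[13] X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed and W. Yin, "Walkman: a communication-efficient random-walk algorithm for decentralized optimization," *IEEE Trans. Signal Process.*, 2020.

[14] M. Even, "Stochastic gradient descent under Markov-chain sampling schemes," arXiv:2302.14428.

[15] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[16] R. Boczar, L. Lessard and B. Recht, "Exponential convergence bounds using integral quadratic constraints," *IEEE CDC*, 2015.

[17] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[18] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, 1964.

[19] N. Dungey, "Subordinated discrete semigroups of operators," *Trans. Amer. Math. Soc.*, 2011.

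[20] J. Lucas, S. Sun, R. Zemel and R. Grosse, "Aggregated momentum: stability through passive damping," *ICLR*, 2019.

[21] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *J. Mach. Learn. Res.*, 2016.

[22] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, 2017.
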